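# The Memory Needed for Fast Learning in Renewal Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller processes i.i.d. tasks one after another. For each task it picks a duration and a reward from an observed set of options, and it seeks the largest reward per unit time without knowing the task distribution. Neely showed that the best worst-case optimality gap after $K$ tasks has order $1/\sqrt K$. This paper determines the gap when the controller carries only one of $N$ memory states from task to task. Durations lie in a fixed interval $[1,\tau]$ with $\tau\ge2$, and reward rates lie in $[0,1]$. The controller may be designed for $N$ and $K$, may randomize, and may read a fixed random seed at no cost. If the task index is also free, the minimax gap is $\max\{K^{-1/2},(NK^2)^{-1/6},N^{-1}\}$, up to a factor subpolynomial in the reciprocal of the gap. Otherwise it is $\max\{K^{-1/2},(NK)^{-1/4},N^{-1}\}$, up to a polylogarithmic factor. Both converses lose only an absolute constant. In particular, the square root law needs $\log_2K-O(1)$ bits, and a rounded version of Neely's algorithm attains it with $\lceil\log_2K\rceil$ bits and the task index. With less memory, the matching algorithms erase much of their current estimate and read it back from the task stream.

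## I. Introduction

A controller works through a stream of tasks, one per *frame*. When frame $k\in\{0,1,2,\ldots\}$ begins it is shown a task type $S[k]$, and it picks a duration and reward $(T[k],R[k])$ from a set $\mathcal D(S[k])$. The types are i.i.d. with an unknown distribution. If $\theta^*$ is the best long-run reward per unit time, the *optimality gap* after $K$ tasks is

$$\theta^*-\frac{\sum_{k=0}^{K-1}\mathbb E[R[k]]}{\sum_{k=0}^{K-1}\mathbb E[T[k]]}.\tag{1}$$

Neely [1] obtains a gap of $O(1/\sqrt K)$ with an algorithm that remembers only the index $k$ and one real number, an estimate $\theta[k]$ of $\theta^*$. He also shows that no algorithm has a better worst-case order. This paper asks how far the memory can be reduced, and what each lost bit costs.

Memory has two jobs here. It must hold the evidence gathered so far. It must also describe a good rule for the task at hand, because every decision counts in (1). In the hardest systems the numbers of states needed for the two jobs multiply.

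### A. Prior work

Besides the square root law, [1] proves a matching $\log(K)/K$ law for strongly concave systems. Adaptive algorithms with convergence time $O(1/\epsilon^2)$ are given in [2] for time average constraints and in [3] for concave utilities. An accept-or-reject model with unknown rewards is treated in [4]. These works do not restrict the number of memory states.

Finite-memory inference is surveyed in [5]. For time-invariant machines, Hellman and Cover [6] show that order $1/\epsilon$ states are necessary and sufficient to tell apart two nearly fair coins whose biases differ by $\epsilon$. Leighton and Rivest [7] show that estimating a bias to root mean square error $\epsilon$ needs order $1/\epsilon^2$ states. For time-varying machines with $n$ samples and bias $n^{-c}$, Braverman, Garg and Zamir [8] show that logarithmically many states suffice when $c<1/3$ and polynomially many are needed when $c>1/3$. In these problems only the final or limiting output is scored. Memory limits for Lipschitz bandits, where the difficulty is exploration, are studied in [9].

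Several tools below are borrowed. The idea of a recursion that keeps no stack is from [8]. Isolating a frequent item by hashing is standard in streaming algorithms [10]. The cube root in Lemma 6 comes from the comparison of spread and second moment that Paterson, Peres, Thorup, Winkler and Zwick used for the overhang problem [11].

### B. Our contributions

The results concern the bounded i.i.d. systems and randomized $N$-state controllers of Section III. A controller is *clocked* if it may read $k$ for free, and *clockless* otherwise. Define

$$\Lambda_1=\max\left\{\frac1{\sqrt K},\ \frac1{(NK^2)^{1/6}},\ \frac1N\right\},\qquad \Lambda_0=\max\left\{\frac1{\sqrt K},\ \frac1{(NK)^{1/4}},\ \frac1N\right\}.\tag{2}$$

The middle term dominates $\Lambda_1$ when $K^{2/5}\le N\le K$, and it dominates $\Lambda_0$ when $K^{1/3}\le N\le K$.

- For $K\ge4$, every clocked controller has worst-case gap at least $2^{-18}\Lambda_1$, and every clockless controller at least $2^{-18}\Lambda_0$ (Theorem 3). Tasks with at most two options suffice. The first term is the converse of [1], and the last is analogous to [6]. The middle terms are the main new bounds.

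- Both bounds are achievable, up to a factor $\Lambda_1^{-o(1)}$ with a clock and a power of $\log(4/\Lambda_0)$ without one (Theorem 2). These algorithms use a read-only random seed that is not charged to memory.

- With a clock, the Robbins–Monro algorithm of [1] keeps its $O(1/\sqrt K)$ gap when rounded to $K$ levels (Theorem 1). By the converse, no algorithm with that order of gap saves more than a constant number of bits.

## II. Examples

These examples are for intuition and are not used in the proofs.

### A. One threshold

Suppose half the tasks last one time unit and pay 1 with probability $p$, and otherwise pay 0. The other half offer $(1,0)$ or $(2,x)$ for one fixed $x\le1/2$. The long option is better exactly when $x>p/2$.

The controller need not store $p$ or $x$. It can raise a counter at each unit reward, and lower it with probability $2x$ at each two-option task. The drift is $p/2-x$, so about $1/\epsilon$ counter values detect a difference of $\epsilon$. The number $x$ costs no memory because the tasks keep displaying it.

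### B. Many thresholds

Now let $x$ vary from task to task, with one frequent value very near $\theta^*$ and others at many distances from it. Deciding the frequent value still takes a long count. During that count the controller must also treat the other values correctly, and this requires it to know where $\theta^*$ is. So it needs a separate counter for each possible location, or else it must accept poor decisions while it counts. The middle terms in (2) balance these two costs.

## III. Formulation

### A. Structural assumptions

Fix $\tau\ge2$. We identify a task type with its decision set, which is a nonempty compact subset of

$$\{(t,r):1\le t\le\tau,\ 0\le r\le t\}.$$

A *system* is any Borel probability distribution on such sets, under the Hausdorff metric. Any problem with bounded rewards, and durations bounded above and away from zero, takes this form after rescaling and adding a multiple of $t$ to $r$. Constants in $O(\cdot)$ depend only on $\tau$.

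An *$N$-state controller* has a state $Z[k]\in\{1,\ldots,N\}$ with $Z[0]=1$. It acts by

$$(T[k],R[k],Z[k+1])=f_k(U,V[k],Z[k],S[k]),$$

where $f_k$ is measurable and $(T[k],R[k])\in\mathcal D(S[k])$. The variables $U,V[0],V[1],\ldots$ are uniform on $[0,1)$ and are independent of each other and of the tasks. The *seed* $U$ is the one used in [1] to define general algorithms, and it can be split into countably many independent variables. Computation within a frame is unrestricted. A clockless controller is one for which $f_k$ does not depend on $k$.

### B. Optimization goal

Let $\Gamma_1(N,K)$ be the infimum, over clocked $N$-state controllers, of the supremum of (1) over all systems. Define $\Gamma_0(N,K)$ in the same way for clockless controllers. The *regret* is

$$\mathrm{Reg}(K)=\sum_{k=0}^{K-1}\mathbb E[\theta^*T[k]-R[k]].$$

The gap (1) lies between $\mathrm{Reg}(K)/(\tau K)$ and $\mathrm{Reg}(K)/K$. It never exceeds 1.

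### C. Characterizing optimality

For $\theta\in\mathbb R$ let $m(s,\theta)=\max_{(t,r)\in\mathcal D(s)}(r-\theta t)$, and let $t(s,\theta)$ be the shortest duration among the maximizers. To *use price $\theta$* is to choose this maximizer.

The function $m(s,\cdot)$ is convex with right derivative $-t(s,\cdot)$. Hence $t(s,\cdot)$ is nonincreasing and right-continuous. Put $M(\theta)=\mathbb E[m(S[0],\theta)]$ and $\bar t(\theta)=\mathbb E[t(S[0],\theta)]\in[1,\tau]$. By [1], $\theta^*$ is the root of $M$. Thus $\theta^*\in[0,1]$ and

$$M(z)=M(0)-\int_0^z\bar t(u)\,du=\int_z^{\theta^*}\bar t(u)\,du.\tag{3}$$

**Lemma 1.** The expected value of $\theta^*T-R$ under price $\theta$, called the *loss* $\ell(\theta)$, satisfies

$$\ell(\theta)\le|\theta-\theta^*|\cdot|\bar t(\theta)-\bar t(\theta^*)|\le\tau|\theta-\theta^*|.$$

*Proof.* We have $\ell(\theta)=-M(\theta)-(\theta-\theta^*)\bar t(\theta)=\int_{\theta^*}^{\theta}(\bar t(u)-\bar t(\theta))\,du$, and $\bar t$ is monotone. ∎

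## IV. Iterative algorithms

### A. Rounding the Robbins–Monro iteration

Let $N\ge2$, and take the grid of spacing $g=1/(N-1)$ in $[0,1]$. Start with $\theta[0]=0$. On frame $k$ use price $\theta[k]$ and, as in [1], project

$$\theta[k]+\eta[k](R[k]-\theta[k]T[k]),\qquad \eta[k]=\frac1{k+2},$$

onto $[0,1]$. Obtain $\theta[k+1]$ by unbiased random rounding to a neighboring grid point.

**Theorem 1.** On every system of Section III, this clocked $N$-state controller has gap at most $\tau^2(2/\sqrt K+1/\sqrt N)$ for all $K\ge1$.

*Proof.* The projected value is within $\tau\eta[k]$ of the grid point $\theta[k]$. So rounding adds variance at most $g\tau\eta[k]$. By (3), $(\theta-\theta^*)M(\theta)\le-(\theta-\theta^*)^2$. Therefore $z_k=\mathbb E[(\theta[k]-\theta^*)^2]$ satisfies

$$z_{k+1}\le(1-2\eta[k])z_k+\tau^2\eta[k]^2+g\tau\eta[k].$$

Induction gives $z_k\le\tau^2/(k+1)+g\tau/2$. By Lemma 1 the gap is at most $(\tau/K)\sum_{k<K}\sqrt{z_k}$. The result follows because $g\le2/N$. ∎

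### B. A search in stages

The rest of this section treats smaller memories. Fix an integer $J$ that is sufficiently large in terms of $\tau$. Put $\epsilon=2^{-J}$ and $L=500J+1$. Fix a power of two $Q\in[1,1/\epsilon]$.

The controller runs stages $j=1,\ldots,J-1$. In stage $j$ define

$$n=2^j,\qquad H=\frac1{\epsilon n},\qquad q=\max\{1,Q/H\}.\tag{4}$$

These are powers of two, with $H\ge2$ and $q\le n$. The stage begins with an index $i\in\{1,\ldots,n-1\}$ that is meant to satisfy

$$|\theta^*-i/n|\le1/n.\tag{5}$$

Stage 1 begins with $i=1$, for which (5) holds.

A *comparison at $z$* is a subroutine that returns $+$ or $-$. It is *valid* if it returns $+$ and $\theta^*\ge z-1/(4n)$, or if it returns $-$ and $\theta^*\le z+1/(4n)$.

A stage consists of a screening step, described below, followed by comparisons at $z_\pm=i/n\pm1/(4n)$. The next index is $2i+1$ if the comparison at $z_+$ returns $+$. Otherwise it is $2i-1$ if the comparison at $z_-$ returns $-$, and $2i$ if not. When (5) holds and both comparisons are valid, these three cases place $n\theta^*$ in $[i,i+1]$, $[i-1,i]$ and $[i-\frac12,i+\frac12]$ respectively. So (5) passes to the next stage.

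After stage $J-1$ the controller *stops*. It then uses $\epsilon$ times the final index as its price forever.

Certain unlikely events will be called *faults*. An invalid comparison is one of them. If a fault ever leaves the instructions undefined, the controller stops with price 0.

### C. Reading the index from the task stream

Storing $i$ next to a counter of size $n$ would take about $n^2$ states. We avoid this through a dichotomy. If few tasks change their decision near the price $i/n$, that price is already good. If many do, those tasks display $i$, and a short hash of $i$ is enough to recognize them.

**Labels.** Given the current task $S$, draw $\xi$ uniformly from $[0,\tau]$ and set

$$X=\inf\{\theta\in\mathbb R:t(S,\theta)\le\xi\}\in[-\infty,\infty].$$

Right-continuity gives $P[X>\theta]=\bar t(\theta)/\tau$. The *label* $I$ is $\lceil nX\rceil$ minus an independent fair bit. It is replaced by 0 if it is not in $\{1,\ldots,n-1\}$. Let

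$$w=P[I=i]=\frac{\bar t((i-1)/n)-\bar t((i+1)/n)}{2\tau}.$$

Under (5), Lemma 1 gives

$$\ell(i/n)\le2\tau w/n.\tag{6}$$

**Polls.** For each stage the seed supplies $L$ independent uniformly random maps from $\{0,\ldots,n-1\}$ to $\{1,\ldots,H\}$. Fix one such map $\chi$ and the *tag* $y=\chi(i)$.

With probability $1/H$, a frame *reports* the value 0. Otherwise it reports its label $I$ if $\chi(I)=y$, and is silent if not. The *purity* of $\chi$ is the conditional probability that a report equals $i$.

A *poll* collects $L$ reports and counts those with a specified property. A clockless poll ends at its $L$th report, so its expected length is at most $HL$ frames. A clocked poll lasts exactly $2HL$ frames and uses the first $L$ reports. Receiving fewer is a fault, and by the Chernoff bound this has probability at most $e^{-L/4}$.

**Screening.** The controller polls once with each of the $L$ maps. It accepts the first map for which at least $0.8L$ reports equal $i$. If there is none, it stops with price $i/n$. A *screening fault* occurs if all these polls are complete and either the accepted map has purity below $0.7$, or no map is accepted although $w\ge36/H$.

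**Lemma 2.** Given the history before the stage, a screening fault has probability at most $2Le^{-L/50}$. If (5) holds and screening stops the controller without a fault, then $\ell(i/n)\le72\tau\epsilon$.

*Proof.* For a given map let $c=P[I\ne i,\ \chi(I)=y]$. The purity is

$$\frac{w}{w+c+1/(H-1)}.$$

The maps of this stage are independent of the earlier history, so $c$ has mean at most $1/H$. Hence $c\le2/H$ with probability at least $1/2$, independently for each map. If also $w\ge36/H$, such a map has purity at least $0.9$. So when $w\ge36/H$, some map has purity at least $0.9$ except with probability $2^{-L}$.

By Hoeffding's inequality, a poll passes a map of purity below $0.7$, or fails one of purity at least $0.9$, with probability at most $e^{-L/50}$. A union bound proves the first claim. The second follows from (6) and $nH=1/\epsilon$. ∎

**Packing.** Once a map is accepted, the controller can *pack* $i$. It keeps the tag and the leading $\log_2q$ of the $j$ binary digits of $i$, and erases the other digits. The packed index takes $qH$ values.

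While packed, it can *query* any Boolean function of $i$ by taking the majority value of that function over the reports of one poll. A wrong answer is a fault. If the purity is at least $0.7$, a complete poll answers wrongly with probability at most $e^{-L/50}$.

It can *unpack* by querying the missing digits in order and appending each one. During this step the prefix and tag together take at most $2nH=2/\epsilon$ values.

On every frame of the stage, the price is the stored prefix of $i$, padded with zeros and divided by $n$. Before the first fault, (5) and Lemma 1 give

$$\text{loss}\le\tau/n\ \text{ when all of } i \text{ is stored},\qquad \text{loss}\le2\tau/q\ \text{ always}.\tag{7}$$

**Trials.** Fix $z\in\{z_-,z_+\}$. Put $a=M(0)/\tau$ and $\phi(u)=1_{\{u<z\}}\bar t(u)/\tau$. Then $\phi$ is nonincreasing with values in $[0,1]$, and (3) gives

$$a-\int_0^1\phi(u)\,du=M(z)/\tau.\tag{8}$$

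An *$a$-trial* uses one new task $S$ and succeeds with conditional probability $m(S,0)/\tau$. A *$\phi(u)$-trial* uses one new task and succeeds with conditional probability $1_{\{u<z\}}t(S,u)/\tau$. Their overall success probabilities are $a$ and $\phi(u)$. The index $i$ enters only through the bit $1_{\{u<z\}}$, which one query provides.

### D. Technical lemma

**Lemma 3.** Consider a chain on $\{0,\ldots,2B\}$ that is absorbed at the ends. From an interior point $c$ it moves up with probability $\alpha_c>0$, moves down with probability $\beta_c>0$, and otherwise stays. Suppose $\alpha_c+\beta_c\ge1/3$. Suppose also that, for some real $\lambda$, the sums $\Phi_c=\sum_{x=1}^c\log(\alpha_x/\beta_x)$ satisfy $|\Phi_c-\lambda c|\le1$ for $0\le c<2B$.

a) The expected absorption time is $O(B^2)$. For an absolute integer constant $C_0$, the absorption time exceeds $C_0B^2L$ with probability at most $2^{-L}$.

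b) If $\lambda\neq0$ and the chain starts at $B$, it is absorbed at the end opposite to the sign of $\lambda$ with probability at most $e^2Be^{-|\lambda|B}$.

*Proof.* Let $\rho_x=e^{-\Phi_x}$. Since $\alpha_c\rho_c=\beta_c\rho_{c-1}$, the function $c\mapsto\sum_{x<c}\rho_x$ is harmonic. So the chain started at $B$ ends at $2B$ with probability $\sum_{x<B}\rho_x/\sum_{x<2B}\rho_x$. Part (b) follows from $e^{-1}\le\rho_xe^{\lambda x}\le e$.

For (a), suppose $\lambda\ge0$. Then $\alpha_c/\beta_c\ge e^{-2}$, so $\alpha_c$ is bounded below by an absolute constant. From $c+1$ the chain reaches $2B$ before $c$ with probability $\rho_c/\sum_{x=c}^{2B-1}\rho_x\ge1/(2e^2B)$. Hence it spends $O(B)$ expected steps at each $c$, from any starting point. For $\lambda<0$, use downward moves in the same way. The tail bound follows by applying Markov's inequality to $L$ successive blocks of steps. ∎

For each comparison below, its *ideal version* is the one in which all queries are answered correctly and nothing is cut off. The actual and ideal versions can be coupled to agree until the first fault.

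### E. Comparison without a clock

The integral in (8) must be sampled at many points $u$, and there is no room to store $u$. We let the counter determine it.

Set $B=\lceil4\tau nL^2\rceil$. Let $u_c\in[0,1)$ be the van der Corput point obtained by reflecting the binary digits of $c-1$ about the binary point. Pack $i$ and start a counter at $B$. At an interior position $c$, do the following.

1. Query $1_{\{u_c<z\}}$. Draw a Poisson variable $Y$ of mean $1/L$. The event $Y>L$ is a fault.
2. With probability $1/2$, run $Y$ trials of type $\phi(u_c)$ and move up if none succeeds. Otherwise run $Y$ trials of type $a$ and move down if none succeeds.

On reaching $2B$ or $0$, unpack and return $+$ or $-$ respectively. Note that $P[Y>L]\le\mathbb E[2^Y]/2^{L+1}\le2^{-L}$.

In the ideal version, $\alpha_c=\frac12e^{-\phi(u_c)/L}$ and $\beta_c=\frac12e^{-a/L}$. Hence

$$\Phi_c=\frac1L\sum_{x=1}^c\bigl(a-\phi(u_x)\bigr).$$

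The integers $0,\ldots,c-1$ split into at most $1+\log_2c$ aligned dyadic blocks. A block of size $2^d$ contributes exactly one point to each dyadic interval of length $2^{-d}$. Because $\phi$ is monotone, its sum over these points is within 1 of $2^d\int_0^1\phi$. Since $1+\log_2(2B)\le L$, identity (8) shows that Lemma 3 applies with $\lambda=M(z)/(\tau L)$.

The comparison can be invalid only if $|\theta^*-z|>1/(4n)$. In that case (3) shows that $\lambda$ has the sign of $\theta^*-z$ and that $|\lambda|B\ge L$. So the ideal comparison is invalid with probability at most $e^2Be^{-L}$. It uses $O(B^2)$ expected queries and $O(B^2HL)=O(n^2HL^5)$ expected frames.

### F. Comparison with a clock

With a clock, the seed can supply a separate uniform point $u$ for each frame. A *flip* takes the point attached to its first frame and queries $1_{\{u<z\}}$. With probability $1/2$ it then runs an $a$-trial and returns $+1$ on success and $-1$ on failure. Otherwise it runs a $\phi(u)$-trial and returns $-1$ on success and $+1$ on failure.

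By (8), ideal flips are i.i.d. with mean $M(z)/\tau\in(-1,1)$. Their log-odds $\lambda$ has the sign of $\theta^*-z$, and $|\lambda|\ge2|\theta^*-z|/\tau$.

Set $B=\lceil2\tau qL\rceil$ and $b=2^{\lceil\sqrt J\rceil}$. Let $D\ge0$ be the least integer with $qb^D\ge n$. Then $D\le\lceil\sqrt J\rceil$ and $b^D\le bn/q$. Define calls of fixed length as follows.

- A *level-0 call* packs $i$ and runs a walk on $\{0,\ldots,2B\}$ from $B$, driven by flips. It allows time for exactly $C_0B^2L$ flips and then unpacks. Its length is $O(q^2HL^4)$ frames.

- A *level-$l$ call* runs a walk on $\{0,\ldots,2b\}$ from $b$, for $C_0b^2L$ rounds. A round consists of slots numbered $1,\ldots,2b-1$, each as long as a level-$(l-1)$ call. If the walk is at an interior point $c$, the controller waits for slot $c$, **erases $c$**, and makes a level-$(l-1)$ call. When that call ends it reads $c$ from the clock, stores $c\pm1$ according to the result, and sets a flag to wait for the next round.

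Each walk stays put once it reaches an end. The call returns $+$ for the top end and $-$ for the bottom end. Failing to reach an end in the allotted time is a fault. A waiting controller still processes tasks, using price $i/n$. The comparison is one level-$D$ call. All steps have fixed lengths, so the whole timetable is a function of $k$.

By the gambler's ruin formula, a walk started in the middle multiplies the log-odds of its steps by its half-width. The ideal comparison therefore has log-odds $Bb^D\lambda$. This has magnitude at least $L$ when $|\theta^*-z|>1/(4n)$. So the ideal comparison is invalid with probability at most $e^{-L}$. By Lemma 3, each ideal walk overruns its allotted time with probability at most $2^{-L}$.

The comparison lasts at most $(2C_0b^3L)^D$ times the length of a level-0 call. It executes at most $(C_0b^2L)^D$ level-0 calls. Up to factors of $2^{O(\sqrt J\log J)}$, it therefore uses at most

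$$n^3H/q\ \text{ frames in all},\qquad n^2H\ \text{ frames in level-0 calls},\qquad n^2\ \text{ queries and walks}.\tag{9}$$

### G. Online performance theorem

**Lemma 4.** There is a constant $C=C(\tau)$ with the following property. Put $\Xi(J)=J^C$ in the clockless case and $\Xi(J)=2^{C\sqrt J\log J}$ in the clocked case. Then on every system and for every $K$,

$$\mathrm{Reg}(K)\le73\tau\epsilon K+\frac{\Xi(J)}{Q\epsilon^2}.\tag{10}$$

The clockless controller has at most $\Xi(J)\,Q/\epsilon$ states. The clocked controller has at most $\Xi(J)\max\{Q^2,1/\epsilon\}$ states.

*Proof.* (Part 1: Memory.) The stage number, map numbers, poll counters, Poisson count, current level and a bounded number of flags take $L^{O(1)}$ values in all. We count the remaining registers. A controller that is screening, unpacking or stopped needs at most $2/\epsilon$ values. A packed index with its counter needs $qH(2B+1)$ values.

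Without a clock, this last quantity is $O(qHnL^2)\le O(QL^2/\epsilon)$.

With a clock it is $O(q^2HL)$, and (4) gives $q^2H\le\max\{Q^2,1/\epsilon\}$. On any other frame of a comparison, the controller is waiting at a single level. It stores $i$ and the position of that level's walk, which take at most $(2b+1)/\epsilon$ values. The positions of all higher walks are the numbers of the slots that contain the present frame, so they are not stored.

(Part 2: Faults.) Each screening step, poll, Poisson draw, walk and comparison is an occasion for a fault. By the bounds above, an occasion that begins before any fault causes the first fault with conditional probability $O(Le^{-L/50})$. This is at most $\epsilon^4$. The expected number of such occasions is at most $2^{O(\sqrt J\log J)}n^2$ per stage, and so at most $\epsilon^{-3}$ in all. Hence a fault ever occurs with probability at most $\epsilon$.

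(Part 3: Regret.) Both the price on frame $k$ and the event that a fault has already occurred are independent of $S[k]$. So we may add up losses. Frames after a fault contribute at most $\tau\epsilon K$. Frames after a faultless stop contribute at most $72\tau\epsilon K$, by Lemmas 1 and 2.

It remains to treat the faultless frames of each stage. Screening takes $O(HL^2)$ expected frames. Without a clock, the comparisons take $O(n^2HL^5)$ expected frames, each with loss at most $2\tau/q$. With a clock, combine (7) with the first two counts in (9). In both cases the stage contributes at most a factor of the stated form times

$$\frac{n^2H}{q}\le\frac{n^2H^2}{Q}=\frac1{Q\epsilon^2}.$$

Summing over the stages proves (10). ∎

**Theorem 2.** (Achievability) For the systems and seeded controllers of Section III, there is a constant $C=C(\tau)$ such that for all $N,K\ge1$,

$$\Gamma_0(N,K)\le\Lambda_0\,y_0^{C},\qquad \Gamma_1(N,K)\le\Lambda_1\,2^{C\sqrt{y_1}\log y_1},$$

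where $y_0=\log_2(4/\Lambda_0)$ and $y_1=\log_2(4/\Lambda_1)$.

*Proof.* Let $\Lambda$ be the relevant quantity in (2), and let $\Xi=\Xi(\lceil\log_2(4/\Lambda)\rceil)$. Choose a power of two $\epsilon=2^{-J}$ in $[4\Xi\Lambda,8\Xi\Lambda)$. If $J$ is not large enough for the construction, then $\Xi\Lambda$ is bounded below, and the result follows because the gap is at most 1.

Otherwise $\Xi(J)\le\Xi$. Let $Q$ be the least power of two that is at least $\max\{1,1/(K\epsilon^3)\}$. Since $\epsilon\ge K^{-1/2}$, we have $Q\le1/\epsilon$. By (10), the gap is at most $(73\tau+\Xi)\epsilon=O(\Xi^2\Lambda)$.

In the clockless case, (2) gives $N\ge\max\{1/\Lambda,1/(K\Lambda^4)\}$. So the number of states is at most

$$2\Xi\max\left\{\frac1\epsilon,\frac1{K\epsilon^4}\right\}\le\frac{2\Xi\Lambda}{\epsilon}N\le N.$$

In the clocked case, (2) gives $N\ge\max\{1/\Lambda,1/(K^2\Lambda^6)\}$. So the number of states is at most

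$$4\Xi\max\left\{\frac1\epsilon,\frac1{K^2\epsilon^6}\right\}\le\frac{4\Xi\Lambda}{\epsilon}N\le N.\qquad∎$$

## V. Matching converse

The controllers in this section are arbitrary and need not use prices.

### A. System

Fix a positive integer $n$. Put $\delta=1/(10n)$ and $x_j=1/4+j\delta$ for $j\in\{1,\ldots,n\}$. Fix $\epsilon$ with $0<\epsilon\le\min\{\delta/2,1/100\}$. For each $i\in\{1,\ldots,n\}$ define a distribution on $\{1,\ldots,n\}$ by

$$\mu_i(j)=\frac1{8(j-i)^2}\quad(j\ne i),$$

with the remaining mass at $i$. Then $\mu_i(i)\ge1-\pi^2/24>1/2$. The tasks are as follows.

| Decision set | Probability |
|---|---|
| $\{(1,1)\}$ | $p/2$ |
| $\{(1,0)\}$ | $(1-p)/2$ |
| $\{(1,0),(2,x_j)\}$ (type $j$) | $\mu_i(j)/2$ |

For this system,

$$2M(\theta)=p-2\theta+\sum_j\mu_i(j)(x_j-\theta)^+.$$

*Hypothesis* $(i,\pm)$ uses $\mu_i$ and the value $p=p_\pm$ for which $\theta^*=x_i\pm\epsilon$. The numbers $x_j$ and $x_i\pm\epsilon$ all lie in $[0.25,0.36]$. The value of $p$ that solves $M(\theta)=0$ increases with $\theta$ at a rate between 2 and 3. Therefore

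$$\tfrac14\le p_-<p_+\le\tfrac34,\qquad p_+-p_-\le6\epsilon.\tag{11}$$

### B. The cost of not knowing the location

Fix a controller and a value of its seed. Until the last step of the proof of Theorem 3, all expectations are conditional on this value.

A *node* is a memory state in the clockless case. In the clocked case it is a pair consisting of a frame $k<K$ and a memory state. So there are $N$ or $NK$ nodes. Let $a_j(v)$ be the probability that the controller, at node $v$, takes the long option on a type $j$ task. Define

$$E_i(v)=\sum_{j<i}\frac{a_j(v)}{i-j}+\sum_{j>i}\frac{1-a_j(v)}{j-i},\qquad \mathcal G_i=\{v:E_i(v)<1/2\}.$$

**Lemma 5.**

a) Each node belongs to at most two of the sets $\mathcal G_i$.

b) Under either hypothesis $(i,\pm)$, a frame at a node outside $\mathcal G_i$ has expected regret at least $\delta/64$.

c) A frame at any node $v$ has expected regret at least $\epsilon a_i(v)/4$ under $(i,+)$, and at least $\epsilon(1-a_i(v))/4$ under $(i,-)$.

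*Proof.* If $i'\ge i+2$, then

$$E_i(v)+E_{i'}(v)\ge\sum_{i<j<i'}\left[\frac{1-a_j(v)}{j-i}+\frac{a_j(v)}{i'-j}\right]\ge1,$$

because there are $i'-i-1$ terms and no denominator exceeds $i'-i-1$. This proves (a).

Since $M(\theta^*)=0$, the expected regret of a frame is the expected amount by which $R-\theta^*T$ falls short of $m(S,\theta^*)$. The wrong choice on type $j$ falls short by $|x_j-\theta^*|$. For $j\ne i$ this is at least $|j-i|\delta/2$. So these types contribute at least $\delta E_i(v)/32$, which proves (b). Type $i$ has probability at least $1/4$, and its wrong choice costs $\epsilon$. This proves (c). ∎

### C. Sensitivity of a Markov chain

The next lemma limits what a controller can learn about $p$ when a small set of nodes may be used freely and all other nodes are visited rarely.

**Lemma 6.** Consider a finite Markov chain with a fixed starting point and absorbing states $\mathsf 0$ and $\mathsf 1$. Suppose all other states are transient. Suppose the transition probabilities are differentiable in a parameter $p$, with $|\partial_pP(v,v')|\le4P(v,v')$. Let $f(p)$ be the probability of absorption at $\mathsf 1$, and let $\pi(v)$ be the expected number of visits to a transient state $v$. For any set $\mathcal G$ of transient states,

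$$|f'(p)|\le4A+2\Big(\sum_{v\notin\mathcal G}\pi(v)\Big)^{1/2}\tag{12}$$

with $A=|\mathcal G|$. If each transient state can be occupied at only one time index, then (12) holds with $A=|\mathcal G|^{1/3}$.

*Proof.* Let $h(v)$ be the probability of absorption at $\mathsf 1$ from $v$, and put

$$d(v)=\sum_{v'}P(v,v')\,|h(v')-h(v)|.$$

Differentiate the linear system $h=Ph$ and use $\sum_{v'}\partial_pP(v,v')=0$. This gives

$$|f'(p)|=\Big|\sum_v\pi(v)\sum_{v'}\partial_pP(v,v')\,(h(v')-h(v))\Big|\le4\sum_v\pi(v)d(v).\tag{13}$$

Let $v[k]$ denote the chain. Then $h(v[k])$ is a martingale in $[0,1]$, so its limit has variance at most $1/4$. Orthogonality of its increments and Jensen's inequality give

$$\sum_v\pi(v)d(v)^2\le1/4.\tag{14}$$

By the Cauchy–Schwarz inequality, the states outside $\mathcal G$ contribute at most the second term of (12) to (13). It remains to show that $\sum_{v\in\mathcal G}\pi(v)d(v)\le A$.

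Fix $v$. The process $|h(v[k])-h(v)|$ is a submartingale in $[0,1]$. Its conditional increment is $d(v)$ whenever $v[k]=v$. Hence $\pi(v)d(v)\le1$, which gives $A=|\mathcal G|$.

For the second claim, let $\tilde v[k]$ be an independent copy of the chain. The process $|h(v[k])-h(\tilde v[k])|$ is a submartingale in $[0,1]$. When both copies are at $v$, its conditional increment is at least $d(v)$, by Jensen's inequality applied to the move of the second copy. Both copies are at $v$, at its one possible time, with probability $\pi(v)^2$. Hence

$$\sum_v\pi(v)^2d(v)\le1.\tag{15}$$

Hölder's inequality with (14) and (15) now yields

$$\sum_{v\in\mathcal G}\pi(v)d(v)=\sum_{v\in\mathcal G}\big(\pi(v)^2d(v)\big)^{1/3}\big(\pi(v)d(v)^2\big)^{1/3}\le|\mathcal G|^{1/3}.\qquad∎$$

### D. Completing the converse

Fix $i$ and a set $\mathcal G$ of nodes. Let $v[k]$ be the controller's node on frame $k$. Write $\mathbb E_\pm$ and $\mathrm{Reg}_\pm$ for expectation and regret under $(i,\pm)$. Define

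$$\mathrm{Out}=\sum_{k<K}\mathbb E_-\big[1_{\{v[k]\notin\mathcal G\}}\big],\qquad \mathrm{Err}=\sum_{k<K}\Big(\mathbb E_+[a_i(v[k])]+\mathbb E_-[1-a_i(v[k])]\Big).$$

By Lemma 5(c),

$$\mathrm{Reg}_++\mathrm{Reg}_-\ge\epsilon\,\mathrm{Err}/4.\tag{16}$$

**Lemma 7.** Let $K\ge4$. Suppose $|\mathcal G|\le(100\epsilon)^{-1}$ in the clockless case, or $|\mathcal G|\le(100\epsilon)^{-3}$ in the clocked case. Then

$$(100\epsilon)^2\,\mathrm{Out}+\frac4K\,\mathrm{Err}\ge\frac12.\tag{17}$$

*Proof.* Let $\eta=(100\epsilon)^2\le1$. For $p\in[p_-,p_+]$ define an auxiliary chain that starts at the controller's initial node. At node $v$ it does the following.

1. If $v\notin\mathcal G$, it jumps to $\mathsf 0$ with probability $\eta$.
2. If it has not jumped, it halts with probability $4/K$. On halting it goes to $\mathsf 1$ with probability $a_i(v)$, and otherwise to $\mathsf 0$.
3. If it has neither jumped nor halted, it makes the controller's transition on a task drawn with parameters $\mu_i$ and $p$. In the clocked case, such a transition out of frame $K-1$ goes to $\mathsf 0$.

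Each transition probability has the form $pc_1+(1-p)c_2+c_3$ with nonnegative coefficients. By (11), the derivative condition of Lemma 6 holds. Step 1 ensures that the expected number of visits outside $\mathcal G$ is at most $1/\eta$ for every $p$. Thus (12) gives $|f'(p)|\le6/(100\epsilon)$, and (11) gives

$$f(p_-)-f(p_+)\le0.36.$$

Couple the auxiliary chain with the controller until absorption. The probability of passing through $K$ steps without a jump or a halt is at most $(1-4/K)^K\le e^{-4}$. A union bound over the first $K$ steps gives

$$f(p_+)+\big(1-f(p_-)\big)\le\eta\,\mathrm{Out}+\frac4K\,\mathrm{Err}+2e^{-4}.$$

The left side is at least $0.64$, and $2e^{-4}<0.04$. This proves (17). ∎

**Theorem 3.** (Converse) For all $N\ge1$ and $K\ge4$,

$$\Gamma_1(N,K)\ge2^{-18}\Lambda_1,\qquad \Gamma_0(N,K)\ge2^{-18}\Lambda_0.$$

These bounds hold even if only the systems of Section V-A are allowed. Those systems have finitely many task types, durations in $\{1,2\}$, and at most two options per task.

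*Proof.* Let $\Lambda$ be the relevant quantity in (2). We show that, for every value of the seed, the regret averaged over the $2n$ hypotheses is at least $2^{-17}K\Lambda$. The parameters $n$ and $\epsilon$ will not depend on the seed.

*Case 1: $\Lambda=K^{-1/2}$.* Take $n=1$, $\epsilon=\Lambda/200$ and $\mathcal G=\emptyset$. Then $(100\epsilon)^2\mathrm{Out}=1/4$, so (17) gives $\mathrm{Err}\ge K/16$. By (16), the average regret is at least $K\epsilon/128=K\Lambda/25600$.

*Case 2: $\Lambda=1/N$.* Take $n=4N$ and $\epsilon=\delta/4$. On any one frame only $N$ nodes are available. By Lemma 5(a), they meet at most $2N$ of the sets $\mathcal G_i$. For each other $i$, Lemma 5(b) shows that this frame costs at least $\delta/64$. So the average regret is at least $K\delta/128=K\Lambda/5120$.

*Case 3: $\Lambda$ is the middle term.* Put

$$y=\frac1{K\Lambda^3},\qquad n=\lceil y\rceil,\qquad \epsilon=\frac{\Lambda}{400}.$$

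In the clockless case $y=N\Lambda$, and in the clocked case $y=\sqrt N$. In both cases $y\ge1$. Hence $n\le2y$ and

$$\delta\ge K\Lambda^3/20.\tag{18}$$

Since $K\Lambda^2\ge1$ and $\Lambda\le1$, the requirement $\epsilon\le\min\{\delta/2,1/100\}$ holds.

By Lemma 5(a), the sizes $|\mathcal G_i|$ sum to at most twice the number of nodes. So at least half the indices $i$ satisfy

$$|\mathcal G_i|\le\frac{4N}y=\frac4\Lambda\quad\text{(clockless)},\qquad |\mathcal G_i|\le\frac{4NK}y=\frac4{\Lambda^3}\quad\text{(clocked)}.$$

Because $100\epsilon=\Lambda/4$, Lemma 7 applies to each such $i$ with $\mathcal G=\mathcal G_i$. One of the two terms in (17) is at least $1/4$. If it is the first, then $\mathrm{Out}\ge4/\Lambda^2$, and

$$\mathrm{Reg}_-\overset{(a)}{\ge}\frac{\delta}{64}\cdot\frac4{\Lambda^2}\overset{(b)}{\ge}\frac{K\Lambda}{320},$$

where (a) uses Lemma 5(b) and (b) uses (18). If it is the second, then $\mathrm{Err}\ge K/16$, and (16) gives $\mathrm{Reg}_++\mathrm{Reg}_-\ge K\Lambda/25600$. Regret is nonnegative under every hypothesis, so the average over all $2n$ hypotheses is at least $K\Lambda/102400$.

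In all three cases the average is at least $2^{-17}K\Lambda$. Now average over the seed. Some hypothesis has unconditional regret at least $2^{-17}K\Lambda$. Its durations are at most 2, so its gap is at least $2^{-18}\Lambda$. ∎

### E. Discussion

Suppose a controller has gap at most $\kappa/\sqrt K$ on every system, for a given $K\ge4$. Theorem 3 gives $(NK^2)^{-1/6}\le2^{18}\kappa/\sqrt K$, and so

$$N\ge K/(2^{18}\kappa)^6.$$

Theorem 1 with $N=K$ achieves $\kappa=3\tau^2$. Hence, given a clock, the square root law takes $\log_2K\pm O(1)$ bits. At that rate, the single auxiliary variable of [1] is already as small as possible.

With fewer bits the guarantees separate. For $N=\sqrt K$, Theorem 1 gives only $O(K^{-1/4})$. The optimal gap is $K^{-3/8+o(1)}$ without a clock and $K^{-5/12+o(1)}$ with one. So the clock is worth a polynomial factor.

For $K\ge N^3$, a clockless controller reaches a gap of $1/N$ up to logarithmic factors. This is far below the $1/\sqrt N$ error of time-invariant estimation in [7]. There is no conflict, because screening ends the search whenever a more accurate estimate of $\theta^*$ would be of little use.

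## VI. Conclusion

This paper determines the exponents of the tradeoff between memory, number of tasks and optimality gap for bounded i.i.d. renewal systems, both with and without a clock. The converse shows that a state can make good decisions for very few locations of $\theta^*$, so each location needs its own states for gathering evidence. The algorithms match it by recovering the location from the tasks themselves.

Three questions remain open. The bounds differ by polylogarithmic or subpolynomial factors. The algorithms of Theorem 2 use a free read-only seed, and we have not shown that it can be removed. Finally, we have not determined the corresponding tradeoff for the strongly concave systems of [1].
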